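# What Visit Counts Are Worth in Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Li, Chen, Li and Leung, users with the same preferences visit at the same rate, so visit counts are free evidence about the clusters. We determine how much regret this evidence saves. For $n$ users in a fixed number $m$ of nearly equal clusters, large finite item sets and every profile of visit rates, we find the minimax regret up to logarithmic factors and an additive $\tilde O(n)$. One polynomial-time algorithm attains it without knowing the rates. For evenly spaced rates, counts begin to reduce the regret $n^{1/(2m-2)}$ times earlier than they can classify a single user.

## 1 Introduction

Linear bandits model a recommender that learns a user's weight vector from her responses to items. Online clustering of bandits [4] treats many users who share a few unknown weight vectors. The learner would like to pool the feedback within each cluster, but must spend recommendations to find the clusters.

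Li, Chen, Li and Leung [11] introduced non-uniform user frequencies into this problem. They assume that users of one cluster have the same frequency, and that different frequencies are at least $\gamma_p$ apart. For fixed $m$, their algorithm SCLUB has regret
$$\tilde O\Big(d\sqrt T+\frac1{\gamma_p^2}+\frac n{\gamma^2\lambda_x^3}\Big),\tag{1}$$
where $\gamma$ separates the weight vectors and $\lambda_x$ measures item diversity. In (1) the frequency gap only adds a cost. Yet the assumption makes every arrival informative about preferences, and observing an arrival costs nothing. *How much is this information worth?*

Two things make the question delicate. (a) A user's count identifies her cluster only after about $T_p=1/(n\gamma_p^2)$ rounds. Learning each user separately until then costs $\sqrt d/\gamma_p$, and it is unclear whether earlier counts have any use. (b) The frequencies are unknown, so the learner must also discover how far the counts can be trusted.

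For (a), we use counts to weight users instead of classifying them. A suitable polynomial of a user's counts has mean one on one cluster and mean zero on the others. It is far too noisy for any individual, but the weighted feedback of the whole population isolates that cluster's vector. For (b), we show that the noise level of these weights can be estimated as soon as it is low enough to matter.

Our contributions are the following.

1. We give an algorithm whose regret adapts to every frequency profile. It needs neither a gap between weight vectors nor item diversity.
2. We prove a matching lower bound for every profile, even against learners who know the profile.
3. When the cluster frequencies are distinct, the last two terms of (1) are replaced by $\gamma_p^{-1}\big(1+\sqrt d\,n^{-m/(4m-4)}\big)$. This is optimal for evenly spaced frequencies.

### 1.1 Related work

Li, Liu, Dai and Lui [12] reduce the clustering cost to $\tilde O(nd/(\gamma^2\lambda_x))$ for uniform arrivals and known $\gamma$. Without gaps, Lee et al. [10] study $K$ unstructured arms, and Lu and Zhang [15] obtain the optimal regret $\tilde O(\sqrt{m(n+K)T})$. Both group users by frequency, as we do, but only to reduce to nearly uniform arrivals. For multi-task linear bandits of fixed rank, Hu et al. [6] obtain $\tilde O(\sqrt{dnT}+d\sqrt T)$. We know of no earlier bound that quantifies the value of arrivals as evidence about preferences.

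Several of our tools are borrowed. Moment matrices and moment matching come from mixture estimation [5, 14, 19]. Multiplying two independent estimates for each user is the subspace estimator of Kong et al. [8]. Our exploration rule is a cost-penalized version of the design of Zanette et al. [20], and the induction over phases follows Simchi-Levi and Xu [17]. The lower bound uses Ingster's mixture method [7].

## 2 Model and Problem Definitions

There are $n$ users and $m\ge2$ clusters, and user $i$ lies in cluster $j(i)$. Cluster $j$ has a weight vector $\theta^j$ in the unit ball of $\mathbb R^d$, and we write $\theta_i=\theta^{j(i)}$.

In round $t$, a user $i_t\sim p$ and an item set $D_t\sim\rho$ are drawn independently. Here $\rho$ is any distribution on nonempty subsets of the unit ball of size at most $L$. The learner sees both, picks $x_t\in D_t$, and receives $y_t=\theta_{i_t}^\top x_t+\varepsilon_t$. The noise is drawn independently from a centered 1-sub-Gaussian law that may depend on the user and the item. The regret is
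$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_{x\in D_t}\theta_{i_t}^\top x-\theta_{i_t}^\top x_t\Big).$$

**User frequencies.** Cluster $j$ has a rate $\lambda_j\in(0,1]$, with $\max_j\lambda_j=1$, and $p_i=\lambda_{j(i)}/\sum_{i'}\lambda_{j(i')}$. Rates may coincide or be arbitrarily small. We call $\lambda$ the *profile*.

**Cluster sizes.** Each cluster has between $(1-\frac1{4m})\frac nm$ and $(1+\frac1{4m})\frac nm$ users. This includes the equal sizes used in the synthetic experiments of [11].

The learner knows only $n,m,d,L,T$. Throughout, $m$ is fixed, and constants and powers of logarithms may depend on it. Let $\ell=\lceil C_0\ln(ndLT)\rceil$ for a large constant $C_0$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le\ell^{O(1)}b$.

## 3 Algorithm

The algorithm, CountPool, divides the users into *bands* whose counts cannot yet be told apart. In each band it learns the preferences of a few random *leaders*. Other users explore on a leader's behalf whenever this is cheap for them. Their feedback yields a low-dimensional subspace, in which the leader's own visits suffice for learning. The thresholds $\kappa_1,\kappa_2$ are powers of $\ell$ fixed in Appendix A.

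**Algorithm 1: CountPool.** Play round 1 arbitrarily. For $t=1,2,4,\dots$, serve the epoch $t+1,\dots,2t$ as follows.

1. From $i_1,\dots,i_t$, cut $\ell$ consecutive *logs* with independent Poisson$(t/2\ell)$ lengths. If they do not fit, play arbitrarily. Discard all other past data.
2. Let $K_i$ be the count of user $i$ in the first log. Link $i$ and $i'$ if $|\sqrt{K_i}-\sqrt{K_{i'}}|\le2\sqrt\ell$. The bands are the connected components.
3. Treat each band $B$ separately, on the rounds in which its users arrive. Let $m_B$ be the integer nearest to $m|B|/n$.
   - If $m_B=1$, run one linear bandit algorithm (Lemma 8(e)) for the whole band.
   - Otherwise, if some $i\in B$ has $K_i<\ell^2$, play arbitrarily.
   - Otherwise call $B$ *active*, and run Calibrate and then Learn.

In an active band, let $\bar K$ be the first-log count of one member. Given counts $K_i^1,K_i^2,\dots$ from logs that the band has not yet used, define the *scores*
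$$X_i^{(r)}=\prod_{b=1}^r\frac{K_i^b-\bar K}{\sqrt{\bar K}},\qquad X_i^{(0)}=1 .$$

**Algorithm 2: Calibrate.** Let $\hat\sigma$ be the least eigenvalue of
$$\hat H=\Big(|B|^{-1}\sum_{i\in B}X_i^{(r+r')}\Big)_{0\le r,r'<m_B}.$$
If $\hat\sigma\ge2\kappa_1/\sqrt n$, enter *count mode* with $\Lambda=1/\hat\sigma$. Otherwise enter *reward mode* with $\Lambda=\sqrt n$. Put $\bar d=n+d\Lambda$.

Since $\hat H_{00}=1$, we always have $1\le\Lambda\le\sqrt n$.

Each leader holds a reward predictor $f$, with estimated gaps $\hat\Delta(x,D)=\max_{x'\in D}f(x')-f(x)$. Exploration uses the following rule, where $\alpha$ is the accuracy of the current phase and $x^U$ is the projection of $x$ on a subspace $U$.

**Algorithm 3: Design$(U,\eta,\Lambda')$** on sets $D_1,\dots,D_{N'}$. Start from $V_0=\eta I$ on $U$. For $\tau=1,\dots,N'$, set
$$w_\tau(x)^2=\min\{1,\Lambda'\|x^U\|^2_{V_{\tau-1}^{-1}}\},\qquad \pi_\tau(D)=\arg\max_{x\in D}\{w_\tau(x)^2-\alpha\hat\Delta(x,D)\},$$
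then $x_\tau=\pi_\tau(D_\tau)$ and $V_\tau=V_{\tau-1}+x_\tau^U(x_\tau^U)^\top$. Return the width $w=w_{N'+1}$ and the policy $\pi$ that follows a uniformly random $\pi_\tau$.

**Algorithm 4: Learn.** Draw $\ell$ leaders uniformly from $B$, each with $f=0$. Phase $e=0,1,\dots$ uses *blocks* of $N=2^e\lceil\ell\bar d\rceil$ rounds of the band, and $\alpha=\sqrt{\bar d/N}$. A user with no other instruction follows her *default* policy, which is initially arbitrary.

1. **Plan.** Record the item sets of one block. For each leader, apply Design$(\mathbb R^d,\Lambda,\Lambda)$ to them. This gives her policy $\pi$ and a norm $\omega(x)=\sqrt\Lambda\|x\|_{V_N^{-1}}$, which equals the width on the unit ball.
2. **Screen.** For one block, each user cycles through the leaders' policies. After $c$ cycles she drops those whose average reward is more than $\kappa_2\alpha+\sqrt{\ell/c}$ below the best remaining average. Any survivor becomes her default. A leader's *group* $G$ consists of the users who kept her policy.
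3. **Pool.** For each leader, spend one block drawing $x_\tau\sim\pi(D_\tau)$ in every round, and playing it if $i_\tau\in G$. For $i\in G$ put
$$Y_i=\tilde V^{-1}\sum_{\tau:i_\tau=i}x_\tau y_\tau,\qquad \tilde V=\Lambda I+\sum_{\tau\le N}x_\tau x_\tau^\top .$$
   - In count mode, take fresh scores and independent $g_i\sim\mathcal N(0,I_\ell)$. Let $U$ be spanned by the vectors $\sum_{i\in G}X_i^{(r)}Y_i$ for $r<m_B$ and $\sum_{i\in G}g_{ib}Y_i$ for $b\le\ell$.
   - In reward mode, repeat the block to get $Y_i'$, and put $M=n\sum_{i\in G}Y_iY_i'^\top$. Record the items $x$ offered in a third block, and let $\mathcal Z$ be the set of vectors $x/\omega(x)$, with $0/0=0$. Choose *anchors* $z_1,\dots,z_m\in\mathcal Z$ minimizing
$$\max_{z\in\mathcal Z}\ \min_{\|c\|_\infty\le1}\Big(z-\sum_kc_kz_k\Big)^{\!\top} M\Big(z-\sum_kc_kz_k\Big).\tag{2}$$
   Let $U$ be spanned by $Mz_1,\dots,Mz_m$.
4. **Fit.** Spend one block per leader. On her first $N'=\lfloor N/4\bar d\rfloor$ visits, play the items $x_\tau$ of Design$(U,1/d,1)$. Her new predictor is $\hat u^\top x$ clipped to $[-1,1]$, where $\hat u=V_{N'}^{-1}\sum_\tau x_\tau^Uy_\tau$.

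For fixed $m$, the running time is polynomial in $n,d,L,T$.

## 4 Results

The quantity
$$s_{jk}(t)=\frac tn\Big(\sqrt{\lambda_j}-\sqrt{\lambda_k}\Big)^2$$
measures how well one user's count at time $t$ distinguishes cluster $j$ from cluster $k$. With $1/0=\infty$, define
$$\Lambda_j(t)=\min\Big\{\sqrt n,\ \prod_{k\ne j}\max\Big(1,\frac1{s_{jk}(t)}\Big)\Big\},\qquad d_j(t)=d\,\Lambda_j(t)+n\,\mathbf 1\Big\{\min_{k\ne j}s_{jk}(t)\le1\Big\},$$
$$\Psi(\lambda,T)=\max_j\ \sup_{0<t\le T}\ \min\Big\{\lambda_jt,\ \sqrt{\lambda_jt\,d_j(t)}\Big\}.$$
The two theorems say that, at time $t$, cluster $j$ is as hard as a single linear bandit of dimension $d_j(t)$.

**Theorem 1.** *On every instance with profile $\lambda$, CountPool has $R(T)\lesssim\Psi(\lambda,T)$.*

**Theorem 2.** *Let $n\ge n_0(m)$, $d\ge2$ and $L\ge d^3$. For every profile with $\Psi(\lambda,T)\ge4n$ and every learner, some instance with that profile has $R(T)\gtrsim\Psi(\lambda,T)$.*

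**Proof (sketch).** Weighting users by an unbiased estimate of a Lagrange polynomial in their rates removes every cluster but one. It inflates the variance by the product in $\Lambda_j$. Weighting users by their own rewards inflates it by $\sqrt n$. Until counts separate the clusters, each user must also choose among a few policies, which gives the term $n$.

For the lower bound, the weight vectors are multiples of one hidden direction. The multiples are the coefficients of a divided difference at the rates. Every function of a user's count is then nearly uncorrelated with her multiple, which limits the information available to any learner. ∎

The full proofs are in Appendices A and B.

### 4.1 Discussions

First, the bound has a closed form in terms of the frequency gap. Put
$$T_p=\frac1{n\gamma_p^2},\qquad T_c=T_p\,n^{-1/(2m-2)} .$$

**Corollary 3.** *If users of different clusters have frequencies at least $\gamma_p$ apart, CountPool has*
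$$R(T)\lesssim\sqrt{dT}+\sqrt{n\min(T,T_p)}+n^{1/4}\sqrt{d\min(T,T_c)}\ \le\ \sqrt{dT}+\frac{1+\sqrt d\,n^{-m/(4m-4)}}{\gamma_p}.$$
*Suppose also that the rates are evenly spaced in $[\frac12,1]$, that $\gamma_p$ is the resulting gap, that $n,d,L$ are as in Theorem 2, and that $\min(T,T_c)\ge C(n+d\sqrt n)$ for a large constant $C$. Then the first bound is minimax optimal up to logarithmic factors.*

Unlike (1), this bound involves neither $\gamma$ nor $\lambda_x$, and it is linear in $1/\gamma_p$. It never exceeds (1) by more than logarithmic factors, since $\sqrt d/\gamma_p\le d+\gamma_p^{-2}$.

Second, there are two time scales. The cost of placing users stops growing at $T_p$, while the extra cost of finding the weight vectors stops already at $T_c$. For example, take $m=2$, $d=n$ and $T=n^{-1/10}T_p\ge n^2$. A user's count then predicts her cluster with probability only $\frac12+O(n^{-1/20})$. Still, the minimax regret is $\tilde\Theta(n^{0.55}\sqrt T)$, against $\tilde\Theta(n^{0.75}\sqrt T)$ for equal rates.

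Third, equal rates give $\Psi=\min\{T,\sqrt{(n+d\sqrt n)T}\}$. So the additive rate of [15] does not extend to general feature vectors.

Fourth, the instances of Theorem 2 offer a fixed pool of at most $d^3$ items. The theorem therefore also holds when $L\ge d^3\ln(2d^3T)$ items are drawn independently, as in [11], because uniform draws show the whole pool in every round with probability at least $1/2$. We do not claim optimality for small $L$.

## 5 Conclusions and Future Work

When frequency is tied to preference, visit counts help the population long before they help any individual, and $\Psi$ measures by how much. Our analysis needs a fixed, known number of nearly equal clusters. The sharp dependence on $m$, the effect of very small clusters, and the case of few items per round remain open.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
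2. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
3. W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS 2011.
4. C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML 2014.
5. P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist., 2018.
6. J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML 2021.
7. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
8. W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML 2020.
9. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
10. C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS 2023.
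11. S. Li, W. Chen, S. Li, K.-S. Leung. Improved algorithm on online clustering of bandits. IJCAI 2019.
12. Z. Li, M. Liu, X. Dai, J. Lui. Demystifying online clustering of bandits. ICLR 2025.
13. Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT 2019.
14. B. Lindsay. Moment matrices: applications in mixtures. Ann. Statist., 1989.
15. C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
16. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
17. D. Simchi-Levi, Y. Xu. Bypassing the monster. Math. Oper. Res., 2022.
18. J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
19. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.
20. A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. NeurIPS 2021.

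## A Proof of Theorem 1

"Whp" means with failure probability at most $(ndLT)^{-c_0}$, where $c_0$ can be made as large as needed by enlarging $C_0$. We take unions over polynomially many such events without comment. The standard inequalities we use are collected in Lemma 8.

Fix an epoch with $t\ge\ell$. The logs fit whp, so we may treat the counts as independent Poisson variables. Their means are $\mu_j=\lambda_jt'/n$ on cluster $j$, for some $t'\in[t/2\ell,\,mt/\ell]$. Thus $(\sqrt{\mu_j}-\sqrt{\mu_k})^2=s_{jk}(t')$. We write $j\in B$ if cluster $j$ lies in $B$.

**Lemma 4.** *Whp, every band is a union of exactly $m_B$ clusters, and $s_{jk}(t')\le16m^2\ell$ for $j,k\in B$. In an active band, the rates are within a factor 2 of each other, and*
$$\Lambda\lesssim\min\Big\{\sqrt n,\ \max_{j\in B}\prod_{k\in B\setminus j}\frac1{s_{jk}(t')}\Big\}.$$
*In count mode, each $j\in B$ has a vector $c^j$ with $\|c^j\|^2\le2\Lambda$ and $\mathbb E\sum_{r<m_B}c^j_rX_i^{(r)}=\mathbf 1\{j(i)=j\}$ for fresh scores.*

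**Proof.** By Lemma 8(d), whp $|\sqrt{K_i}-\sqrt{\mu_{j(i)}}|\le\sqrt\ell$ for all $i$. So no cluster is split, and $\sqrt{\mu_j}$ varies by at most $4m\sqrt\ell$ within a band. By the assumption on sizes, $m|B|/n$ is within $1/4$ of the number of clusters in $B$. In an active band $\sqrt{\mu_j}\ge\ell-\sqrt\ell$, which gives the factor 2.

Put $u_j=(\mu_j-\bar K)/\sqrt{\bar K}$. Then $|u_j|\lesssim1$, $(u_j-u_k)^2\ge s_{jk}(t')$ and $\mathbb EX_i^{(r)}=u_{j(i)}^r$. Hence
$$H=\mathbb E\hat H=\sum_{j\in B}q_ja_ja_j^\top,\qquad a_j=(1,u_j,\dots,u_j^{m_B-1}),$$
where $q_j\ge1/2m$ is the share of cluster $j$ in $B$. The scores are $\lesssim1$ whp and in mean square. By Lemma 8(d), $\|\hat H-H\|\le\kappa_1/\sqrt n$ whp for some $1\le\kappa_1\lesssim1$.

Let $\sigma$ be the least eigenvalue of $H$. In count mode $\hat\sigma/2\le\sigma\le2\hat\sigma$, and in reward mode $\sigma\le3\kappa_1/\sqrt n$. In both modes, $\Lambda\lesssim\min\{\sqrt n,1/\sigma\}$.

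If two rates in $B$ coincide, then $\sigma=0$, the mode is reward mode, and we are done. Otherwise let $c^j$ be the coefficient vector of the polynomial $\prod_{k\in B\setminus j}(u-u_k)/(u_j-u_k)$. Then $a_k^\top c^j=\mathbf 1\{k=j\}$, so $H^{-1}=\sum_jc^j(c^j)^\top/q_j$ and
$$1/\sigma\le\operatorname{tr}H^{-1}\lesssim\max_j\prod_{k\in B\setminus j}s_{jk}(t')^{-1}.$$
Finally, $\sigma\|c^j\|^2\le(c^j)^\top Hc^j=q_j\le1$. ∎

Now fix an active band, a phase, and a leader with cluster $C$ and weight vector $\theta$. From here on, $p_i$ is the arrival probability conditional on the band, so $p_i\in[1/2n,\,2m/n]$. For a width $w$, put
$$\xi_w(D)=\max_{x\in D}\{w(x)^2-\alpha\hat\Delta(x,D)\}\in[0,1].$$

**Lemma 5.** *Let $r=\dim U$. Whp, each call of Design satisfies*
$$\alpha\sum_\tau\hat\Delta(x_\tau,D_\tau)\lesssim\Lambda'r+1,\qquad \alpha\,\mathbb E\hat\Delta(\pi(D),D)+\mathbb E\xi_w(D)\lesssim\frac{\Lambda'r+1}{N'}.$$
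*In each pooling block, whp, $\Lambda\|x\|^2_{\tilde V^{-1}}\lesssim\omega(x)^2$ for all $x$.*

**Proof.** Some item of $D$ has $\hat\Delta=0$, and $w\le w_\tau$. So both $\alpha\hat\Delta(\pi_\tau(D),D)$ and $\xi_w(D)$ are at most $w_\tau(\pi_\tau(D))^2$. Lemma 8(a) gives $\sum_\tau w_\tau(x_\tau)^2\lesssim\Lambda'r$. The scalar case of Lemma 8(b) then gives $\sum_\tau\mathbb E_Dw_\tau(\pi_\tau(D))^2\lesssim\Lambda'r+1$. Averaging over $\tau$ proves the display.

In both the planning block and a pooling block, the conditional expectations of $x_\tau x_\tau^\top$ sum to $N\,\mathbb E[\pi(D)\pi(D)^\top]$. Two uses of Lemma 8(b) give $V_N\preceq3\tilde V+4\ell I\preceq(3+4\ell)\tilde V$. ∎

**Lemma 6.** *Suppose $C\subseteq G$. There are $u\in U$ and a family $\mathcal B$ of item sets such that, whp, $\|u\|^2\lesssim d$, $\rho(\mathcal B)\lesssim1/N$, and an independent $D\sim\rho$ satisfies*
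$$|(u-\theta)^\top x|\lesssim\omega(x)+\mathbf 1\{D\in\mathcal B\}\quad\text{for all }x\in D.\tag{3}$$

**Proof.** Condition on the items $x_\tau$ of the pooling block, which are drawn independently of the arriving users. The rounds remain independent, and
$$\mathbb EY_i=p_i(I-\Lambda\tilde V^{-1})\theta_i .$$
Put $Z_i=Y_i-\mathbb EY_i$. Fix $x$ and let $\beta_\tau=x^\top\tilde V^{-1}x_\tau$. Lemma 5 and $\tilde V\succeq\Lambda I$ give
$$\sum_\tau\beta_\tau^2\lesssim\frac{\omega(x)^2}\Lambda,\qquad|\beta_\tau|\lesssim\frac{\omega(x)}\Lambda,\qquad\Lambda|x^\top\tilde V^{-1}\theta_i|\lesssim\omega(x).\tag{4}$$
For any $h\in\mathbb R^G$ independent of the block, Lemma 8(c) gives, whp,
$$\Big|\sum_ih_ix^\top Z_i\Big|\lesssim\omega(x)\Big(\frac{\|h\|_2}{\sqrt{n\Lambda}}+\frac{\|h\|_\infty}\Lambda\Big),\qquad\big\|(x^\top Z_i)_{i}\big\|_2\lesssim\frac{\omega(x)}{\sqrt\Lambda}.\tag{5}$$
Let $G_j$ be the nonempty intersections of $G$ with the clusters. Let $p_C=\sum_{i\in C}p_i\ge1/4m$.

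*Count mode.* Put $h_i^0=p_C^{-1}\sum_rc_rX_i^{(r)}$, where $c$ is the vector of Lemma 4 for $C$. Then $\mathbb Eh_i^0=\mathbf 1\{i\in C\}/p_C$, and $|h_i^0|\lesssim\sqrt\Lambda$ whp. The fresh scores are independent of $G$, so by Lemma 8(d)
$$\delta_j=|G_j|^{-1/2}\sum_{i\in G_j}(h_i^0-\mathbb Eh_i^0)\quad\text{satisfies}\quad|\delta_j|\lesssim\sqrt\Lambda .$$

The Gaussian weights cancel these errors exactly. The matrix $\Gamma$ with rows $|G_j|^{-1/2}\sum_{i\in G_j}g_i^\top$ is standard Gaussian, with at most $m$ rows and $\ell$ columns. Whp its least singular value is at least 1. So $\Gamma c'=\delta$ for some $c'$ with $\|c'\|\lesssim\sqrt\Lambda$.

Put $h_i=h_i^0-g_i^\top c'$. Then $\|h\|_\infty\lesssim\sqrt\Lambda$. Since $p_i\theta_i$ is constant on each $G_j$, we have $\sum_ih_ip_i\theta_i=\theta$. By (4) and (5), $u=\sum_ih_iY_i\in U$ satisfies $|(u-\theta)^\top x|\lesssim\omega(x)$ whp for each fixed $x$. Take $\mathcal B=\emptyset$.

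*Reward mode.* Here $\Lambda=\sqrt n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^G$ onto the vectors that are constant on each $G_j$. Define the linear maps
$$v(x)=\sqrt n\,(p_i\theta_i^\top x)_i,\qquad\hat v(x)=\sqrt n\,\Pi(x^\top Y_i)_i,\qquad\hat v'(x)=\sqrt n\,\Pi(x^\top Y_i')_i .$$
Their values lie in a space of dimension at most $m$. For fixed $x,x'$, whp,
$$\|\hat v(x)-v(x)\|+\|\hat v'(x)-v(x)\|\lesssim\omega(x),\qquad|x^\top Mx'-\langle\hat v(x),\hat v'(x')\rangle|\lesssim\omega(x)\omega(x').\tag{6}$$

The first bound follows from (4) and from (5) with $h=\sqrt{n/|G_j|}\,\mathbf 1_{G_j}$. In the second, the difference equals $\sum_ih_ix^\top Z_i$ with $h=n(I-\Pi)(x'^\top Z_i')_i$. Applying (5) to the second block gives $\|h\|_2\lesssim n\omega(x')/\sqrt\Lambda$ and $\|h\|_\infty\lesssim n\omega(x')/\Lambda$. Applying (5) to the first block, with $\Lambda^2=n$, proves the bound.

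Use (6) for all pairs in $\mathcal Z$. For a vector $\tilde z=z-\sum_kc_kz_k$ as in (2), bilinearity gives
$$\big|\tilde z^\top M\tilde z-\|v(\tilde z)\|^2\big|\lesssim1+\|v(\tilde z)\| .$$
A maximum-volume basis from $v(\mathcal Z)$ represents every $v(z)$ with coefficients in $[-1,1]$ (a barycentric spanner [2]). So the minimum of (2) is $\lesssim1$. The chosen anchors therefore satisfy, for some fixed $\kappa\lesssim1$,
$$\min_{\|c\|_\infty\le1}\Big\|v(z)-\sum_kc_kv(z_k)\Big\|\le\kappa\tag{7}$$
for all $z\in\mathcal Z$.

Let $\mathcal B$ consist of the sets containing an item $x$ for which $z=x/\omega(x)$ violates (7). The anchors can occupy at most $(NL)^m$ tuples of positions in the third block. For each tuple, at least $N-m$ recorded sets are independent of the corresponding family. For the chosen tuple, none of the recorded sets lies in that family. A union bound gives $\rho(\mathcal B)\lesssim1/N$ whp.

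Let $b=\mathbf 1_C/(\sqrt n\,p_C)$, so that $\langle b,v(x)\rangle=\theta^\top x$ and $\|b\|\lesssim1$. Let $F$ have columns $\hat v'(z_k)$, and put
$$W=(I+FF^\top)^{-1},\qquad c=F^\top Wb,\qquad u=\sum_kc_kMz_k\in U .$$
Then $\|c\|\le\|b\|$ and $Fc=b-Wb$. By (6),
$$|(u-\theta)^\top x|\lesssim\omega(x)+\|Wv(x)\| .$$
For every $x$ in the unit ball, $\|Wv(x)\|\le\|v(x)\|\lesssim1$. If $x\in D\notin\mathcal B$, then (6), (7) and $\|WF\|\le1$ give $\|Wv(x)\|\lesssim\omega(x)$. This proves (3).

In both modes, taking $x$ to be each coordinate vector shows $\|u\|^2\lesssim d$. ∎

**Lemma 7.** *Suppose $C\subseteq G$. Whp there is a function $\xi\ge0$ with $\mathbb E\xi(D)\le\alpha^2$ such that the new predictor $f'$ satisfies*
$$|f'(x)-\theta^\top x|\le\kappa_3\sqrt{\alpha\hat\Delta(x,D)+\xi(D)}\quad\text{for all }D\text{ and }x\in D .$$
*Here $1\le\kappa_3\lesssim1$ does not depend on $f$, $G$ or $\kappa_2$.*

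**Proof.** Whp the leader makes at least $N'=\Theta(\alpha^{-2})$ visits in her block. Lemma 5 gives $\mathbb E\xi_\omega\lesssim\Lambda d/N\le\alpha^2$. Since $\dim U\lesssim1$, it also gives $\mathbb E\xi_w\lesssim\alpha^2$ for the width $w$ of the Fit step. By (3), Lemma 5 and Lemma 8(b),
$$\sum_{\tau\le N'}\big((u-\theta)^\top x_\tau\big)^2\lesssim\sum_{\tau\le N'}\Big(\alpha\hat\Delta(x_\tau,D_\tau)+\xi_\omega(D_\tau)+\mathbf 1\{D_\tau\in\mathcal B\}\Big)\lesssim1 .$$
The items $x_\tau$ do not depend on this block's rewards. Hence, whp,
$$\|\hat u-u\|_{V_{N'}}\le\Big\|\sum_\tau x^U_\tau\varepsilon_\tau\Big\|_{V_{N'}^{-1}}+\Big(\sum_\tau\big((u-\theta)^\top x_\tau\big)^2\Big)^{1/2}+\frac{\|u\|}{\sqrt d}\lesssim1 .$$

Add to $\mathcal B$ the sets on which (3) fails. By Markov's inequality, $\rho(\mathcal B)\lesssim1/N$ still holds whp. Since $f'$ is clipped,
$$|f'(x)-\theta^\top x|^2\lesssim w(x)^2+\omega(x)^2+\mathbf 1_{\mathcal B}(D)\le2\alpha\hat\Delta(x,D)+\xi_w(D)+\xi_\omega(D)+\mathbf 1_{\mathcal B}(D).$$
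Take $\xi$ to be the sum of the last three terms, divided by a suitable power of $\ell$. ∎

**Proof of Theorem 1.** Consider an active band. Whp each of its clusters contains a leader. For a leader, let $\Delta(x,D)$ be her true gap and put
$$\zeta_f(D)=\max_{x\in D}\Big\{|f(x)-\theta^\top x|-\tfrac14\Delta(x,D)\Big\}\ge0 .$$
Comparing $x$ with the estimated best item and with the true best item gives
$$\hat\Delta\le\tfrac54\Delta+2\zeta_f,\qquad\Delta\le\tfrac43\hat\Delta+\tfrac83\zeta_f .\tag{8}$$

Let $\kappa_4=7\kappa_3^2+\ell$. We show by induction that whp $\mathbb E\zeta_f\le\kappa_4\alpha$ for every leader at the start of each phase. In phase 0 this holds because $\zeta_f\le1$.

Assume it for the current phase. By (8) and Lemma 5, a leader's policy loses $\lesssim\alpha$ per round on her own cluster. Let $\kappa_2\alpha$ be this bound. During screening, whp, every average over $c$ cycles is within $\frac12\sqrt{\ell/c}$ of its mean. So no user drops the policy of a leader from her own cluster, and $C\subseteq G$.

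Lemma 7 now applies. Using $\kappa_3\sqrt{\alpha\hat\Delta}\le\hat\Delta/8+2\kappa_3^2\alpha$ and (8),
$$\mathbb E\zeta_{f'}\le\tfrac14\mathbb E\zeta_f+3\kappa_3^2\alpha\le\kappa_4\alpha/\sqrt2 .$$
The next phase has accuracy $\alpha/\sqrt2$, so the induction is complete.

Next we bound the regret of a phase. A policy that survives $c$ cycles loses at most $2\kappa_2\alpha+2\sqrt{\ell/c}$ per round. Whp each user has $\Theta(N/n)$ visits in the screening block. Screening therefore costs $\lesssim N\alpha+\sqrt{nN}\lesssim N\alpha$, and every survivor loses $\lesssim\alpha$ per round.

The leaders' fitting rounds cost $\lesssim1/\alpha+N'\alpha\lesssim N\alpha$, by (8) and Lemma 5. All other rounds use a survivor of this phase or the previous one, or occur in phase 0, where $1\lesssim\alpha$. A phase has $\lesssim1$ blocks, so it costs $\lesssim\sqrt{\bar dN}$.

Whp the band has $\lesssim\lambda_jt$ rounds in the epoch, for any $j\in B$. Summing over phases, it costs $\lesssim\min\{\lambda_jt,\sqrt{\lambda_jt\,\bar d}\}$. Put $t''=t'/(16m^2\ell)$, so that $t\lesssim t''\le T$. By Lemma 4, $s_{jk}(t'')\le1$ for $j,k\in B$, and $\bar d\lesssim d_j(t'')$ for some $j\in B$. So the band costs $\lesssim\Psi$.

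In an inactive band with $m_B\ge2$, every cluster has $\lambda_jt\lesssim n\le d_j(t'')$, so arbitrary play costs $\lesssim\Psi$. A band with one cluster $j$ costs $\lesssim\min\{\lambda_jt,\sqrt{d\lambda_jt}\}\le\Psi$, by Lemma 8(e) and Jensen's inequality.

There are at most $m$ bands per epoch and $\lesssim1$ epochs. The epochs with $t<\ell$ and the failure events contribute $\lesssim1\le\Psi$. ∎

## B Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Fix $j$ and $t$ attaining $\Psi$, so that $\lambda_jt\ge4n$. Let $J$ consist of $j$ and all $k$ with $s_{jk}(t)\le1$. Then $\lambda_k/\lambda_j\in[\frac14,\frac94]$ for $k\in J$. All instances below have a fixed item pool and standard Gaussian noise. Unspecified weight vectors are zero.

If $J=\{j\}$, then $d_j(t)=d$. Offer the coordinate vectors and reveal the clusters. With probability at least $1/2$, cluster $j$ plays $\Omega(\lambda_jt)$ rounds of a $d$-armed bandit. The standard bound $\Omega(\min\{N,\sqrt{dN}\})$ for $N$ rounds [9, Chapter 15] proves the claim.

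Now let $|J|\ge2$ and write $\Lambda=\Lambda_j(t)$. It suffices to prove the two lower bounds $\sqrt{n\lambda_jt}$ and $\min\{\lambda_jt,\sqrt{d\Lambda\lambda_jt}\}$.

Draw the labels $j(i)$ independently and uniformly. The cluster sizes are admissible with probability $1-o(1)$ as $n\to\infty$. Let user $i$ arrive as a Poisson process of rate $\lambda_{j(i)}$. Given the labels, the sequence of arrivals is i.i.d. with law $p$.

We count regret only during the time interval $[0,ct/n]$, where $c=c(m)$ is small, and extend the learner arbitrarily beyond round $T$. Given the labels, this interval contains $T$ or more arrivals with probability at most $c$. Put $\mu_k=c\lambda_kt/n$.

*The cost of placing users.* Take $k\in J\setminus j$, the pool $\{\pm e_1\}$, and $\theta^j=-\theta^k=\epsilon e_1$ with $\epsilon^2=n/(\lambda_jt)$. Fix a user $i$ and all other labels. The KL divergence between the histories under $j(i)=j$ and $j(i)=k$ is at most
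$$\frac{(\mu_j-\mu_k)^2}{\mu_k}+2\epsilon^2\mu_j\le11c .$$
At any time, consider the item that $i$ would receive if she arrived. By Pinsker's inequality, its two probabilities of being wrong sum to at least $1/2$. Integrating against the arrival rate and summing over users gives regret at least $n\epsilon\mu_j/4m$.

Discarding inadmissible labels and rounds after $T$ removes at most $2\epsilon\cdot\frac94n\mu_j(c+o(1))$. For small $c$, what remains is $\Omega(n\epsilon\mu_j)=\Omega(\sqrt{n\lambda_jt})$.

*The cost of finding the vectors.* We may assume $n\le d^2$, since otherwise $d\Lambda\le n$. Choose $\lfloor d^3/2\rfloor$ unit vectors $v_a$ whose pairwise squared inner products are at most $14(\ln d)/d\le1/4$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. The pool is $\{\pm v_a\}$. Draw $a$ uniformly and set $\theta^k=\epsilon b_kv_a$ for $k\in J$, with $b$ and $\epsilon$ chosen below.

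Put $u_k=(\mu_k-\mu_j)/\sqrt{\mu_j}$. For small $c$, we have $u_k^2\le s_{jk}(t)\le1$. If the $u_k$, $k\in J$, are distinct, take
$$b_k=\frac1A\prod_{k'\in J\setminus k}\frac1{u_k-u_{k'}},$$
with $A>0$ chosen so that $\max_k|b_k|=1$. The term $k=j$ shows that $A^2\ge\Lambda$.

The sum $A\sum_kb_ku_k^r$ is a divided difference of $u^r$. It is a sum of $\binom r{|J|-1}\le2^r$ monomials in the $u_k$. Hence
$$\Big(\sum_kb_ku_k^r\Big)^2\le4^r/\Lambda\qquad\text{for all }r\ge0.\tag{9}$$
If two of the $u_k$ coincide, take $b=\pm1$ on that pair and zero elsewhere. Then (9) holds trivially.

Condition on all arrivals in the interval and on the set $I$ of users with labels in $J$. The labels in $I$ remain independent. The label of a user with count $K_i$ has probabilities proportional to $P_k(K_i)$, where $P_k$ is the Poisson$(\mu_k)$ law.

Let $\bar b_i$ be the conditional mean of $b_{j(i)}$. Since $\sum_KP_k(K)P_{k'}(K)/P_j(K)=e^{u_ku_{k'}}$, (9) gives
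$$\mathbb E\bar b_i^2\le\sum_K\frac{\big(\sum_kb_kP_k(K)\big)^2}{P_j(K)}=\sum_{r\ge0}\frac{\big(\sum_kb_ku_k^r\big)^2}{r!}\le\frac{e^4}\Lambda .\tag{10}$$

As $\mu_j\ge4c$, with probability $1-o(1)$ all counts in $I$ are at most $K^*=C\mu_j\ln n$, for a constant $C$. Assume this. Stop the game just before some user in $I$ would receive $\pm v_a$ more than $30K^*/d$ times. In the stopped game,
$$Q_i:=\epsilon^2\sum_{\tau:i_\tau=i}\langle v_a,x_\tau\rangle^2\le Q:=\frac{\epsilon^2K^*(14\ln d+30)}d .$$
Take the largest $\epsilon\le1$ with $Q\le c\Lambda/n$. Then $\epsilon\gtrsim\min\{1,\sqrt{d\Lambda/(\lambda_jt)}\}$.

We compare the stopped game with the null game, in which all weight vectors are zero. For each $i\in I$, append an observation $\mathcal N(b_{j(i)}\sqrt{Q-Q_i},1)$, which is $\mathcal N(0,1)$ under the null. This can only increase divergences.

Given the coefficients $\beta_i=b_{j(i)}$, the likelihood ratio has the form
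$$\mathcal L_\beta=\exp\sum_{i\in I}\big(\beta_iS_i-\beta_i^2Q/2\big),$$
where the statistics $S_i$ do not depend on $\beta$. It has null mean one for every real $\beta$. Hence $\mathbb E_0\mathcal L_\beta\mathcal L_{\beta'}=\exp(Q\sum_i\beta_i\beta_i')$.

Average over two independent draws of the labels, and use $e^x\le1+x+x^2$ on $[-1,1]$. This gives
$$\mathrm{KL}\le\ln(1+\chi^2)\le Q\sum_{i\in I}\bar b_i^2+nQ^2 .$$
By (10) and $\Lambda\le\sqrt n$, the right side has mean at most $e^4c+c^2$.

Under the null, the play does not depend on $a$. Each user exceeds the stopping threshold for at most $d/30$ directions, and there are at least $d^3/3\ge nd/3$ directions. So the null game stops with probability at most $1/10$. By Pinsker's inequality, the real game stops with probability at most $1/5$ when $c$ is small.

Choose $k$ with $|b_k|=1$. By Chebyshev's inequality, cluster $k$ makes at least $n\mu_j/8m$ visits with probability $1-o(1)$. If the game does not stop, at most $30nK^*/d=o(n\mu_j)$ of these visits receive $\pm v_a$, because $d\ge\sqrt n$. Each of the others costs at least $\epsilon/2$.

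With probability at least $1/2$, all these events hold, the labels are admissible, and the interval has fewer than $T$ arrivals. The regret is then $\Omega(\epsilon\lambda_jt)$, as required. ∎

**Proof of Corollary 3.** We have $\sum_i\lambda_{j(i)}=\Theta(n)$, so $s_{jk}(t)=\Omega(t/T_p)$ for $j\ne k$. Hence
$$d_j(t)\le n\mathbf 1\{t\le O(T_p)\}+O\big(d+d\min\{\sqrt n,(T_p/t)^{m-1}\}\big).$$
The function $t\min\{\sqrt n,(T_p/t)^{m-1}\}$ increases up to $T_c$ and does not increase afterwards. Theorem 1 gives the upper bound.

For evenly spaced rates in $[\frac12,1]$, we have $s_{jk}(t)=\Theta(t/T_p)$. Evaluate the definition of $\Psi$ at $t=T$, at $t=\min(T,cT_p)$ for a small constant $c$, and at $t=\min(T,T_c)$. This recovers the three terms and shows $\Psi\ge4n$, so Theorem 2 applies. ∎

## C Technical Lemmas

**Lemma 8.** *The following facts are standard.*

*(a)* [1, Lemma 11] *If $x_\tau\in\mathbb R^r$, $\|x_\tau\|\le1$ and $V_\tau=\eta I+\sum_{\tau'\le\tau}x_{\tau'}x_{\tau'}^\top$, then*
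$$\sum_{\tau\le N}\min\{1,\|x_\tau\|^2_{V_{\tau-1}^{-1}}\}\le2r\ln\big(1+N/(r\eta)\big).$$

*(b) Let $A_1,\dots,A_N$ be adapted $r\times r$ matrices with $0\preceq A_\tau\preceq I$. Let $A$ be their sum and $\bar A$ the sum of their conditional expectations. With probability at least $1-2re^{-\ell}$,*
$$(1-e^{-1})\bar A-\ell I\preceq A\preceq(e-1)\bar A+\ell I .$$
*This is Markov's inequality for the supermartingales $\operatorname{tr}\exp(\pm A-(e^{\pm1}-1)\bar A)$ of* [18].

*(c)* (Bernstein's inequality in Euclidean space [16]) *Let the pairs $(a_\tau,y_\tau)$ be independent. Suppose that $a_\tau$ is a vector with $\|a_\tau\|\le b$, and that given $a_\tau$ the scalar $y_\tau$ has sub-Gaussian norm $O(1)$. Then whp*
$$\Big\|\sum_\tau(a_\tau y_\tau-\mathbb Ea_\tau y_\tau)\Big\|\lesssim\Big(\sum_\tau\mathbb E\|a_\tau\|^2\Big)^{1/2}+b .$$

*(d) If $K$ is Poisson$(\mu)$, then $\mathbb P(|\sqrt K-\sqrt\mu|>x)\le2e^{-x^2}$. If $k\le n$ independent variables are $\lesssim1$ both whp and in mean square, their centered sum is $\lesssim\sqrt k$ in absolute value whp. The second claim is Hoeffding's inequality after truncation, with the bias bounded by Cauchy–Schwarz.*

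*(e)* ([3, 13], with the doubling trick) *For a single linear bandit in dimension $d$, with obliviously chosen sets of at most $L$ items, a polynomial-time algorithm has expected regret $\lesssim\min\{N,\sqrt{dN}\}$ after every number $N\le T$ of rounds.*
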